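\documentclass[letterpaper,10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newcommand{\Prob}[1]{\mathbf{P}\left({#1}\right)}
\newcommand{\E}[1]{\mathbf{E}\left[{#1}\right]}

\begin{document}

\title{Quantization with Random Thresholds:\\ A Short Proof by Rounding Down}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goyal showed that cutting $[0,1)$ at $K-1$ independent uniform thresholds
gives a quantizer that, for a uniform source and midpoint decoding, has
average mean-squared error $1/(2(K+1)(K+2))$ and average output entropy
$\frac12+\cdots+\frac1K$ nats.
A short proof of both formulas is given for every $K\geq1$.
The error made by rounding the source down to the left edge of its cell is
at least $t$ with probability $(1-t)^K$, and each formula then reduces to
the integral of a polynomial.
No facts about order statistics, spacings, or special functions are used.
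The same argument gives exact formulas for parallel dithered quantizers
with unequal step sizes, provided that the source is uniform, one channel
is undithered with cells that tile $[0,1)$, and the others have independent
uniform offsets.
\end{abstract}

\section{Introduction}
How much must one know about the cells of a random quantizer to find its
distortion and its rate?
For a uniform source on $[0,1)$ and $K-1$ independent uniform thresholds,
Goyal~\cite{Goyal:11} found both quantities exactly.
His formulas show that random design multiplies the mean-squared error (MSE)
by at most $6$ at a fixed number of levels, and by about $2.58$ at a fixed,
large output entropy.
His proof finds the distribution of the length of the cell containing the
source.
It quotes the fact that uniform spacings are identically distributed,
weights their density by length, and integrates against the result.
For the entropy this leaves
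$\int_0^1 \ell(1-\ell)^{K-2}\ln\ell\,d\ell$,
whose evaluation is a further calculation.

This note shows that the distribution of the cell length is not needed.
A cell has two random ends, and it is enough to look at one of them.
The distance from the source to the left end is large precisely when one
interval contains no threshold, so its distribution can be written down at
once.
Its mean square is four times the MSE, and the mean of its negative
logarithm exceeds the entropy by one nat.

Section~\ref{sec:basic} contains the complete proof of Goyal's two theorems
and recovers the penalty factors.
Sections~\ref{sec:parallel} and~\ref{sec:unequal} are applications, to
parallel dithered quantizers with equal and with unequal step sizes.
Section~\ref{sec:discussion} compares the proof with other derivations and
credits its ingredients.

\section{Random Thresholds and a Uniform Source}
\label{sec:basic}
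Fix $K\geq1$.
Let the source $X$ and $K-1$ thresholds be mutually independent and uniform
on $[0,1)$.
Write $a_1\leq\cdots\leq a_{K-1}$ for the sorted thresholds, and set
$a_0=0$ and $a_K=1$.
The encoder outputs $\alpha(x)=k$ on the cell $[a_{k-1},a_k)$, and the
decoder returns the midpoint $\beta(k)=\frac12(a_{k-1}+a_k)$.

\begin{theorem}[Goyal~\cite{Goyal:11}]
\label{thm:D}
With the expectation taken over the source and the thresholds,
$$
  D \ = \ \E{(X-\beta(\alpha(X)))^2} \ = \ \frac{1}{2(K+1)(K+2)}.
$$
\end{theorem}
\begin{IEEEproof}
Let $V=X-a_{\alpha(X)-1}$ be the distance from $X$ to the left edge of its
cell.
For $0<t<1$, we have $V\geq t$ exactly when $X\geq t$ and no threshold lies
in $(X-t,X]$.
The first event has probability $1-t$.
Given any such $X$, each of the $K-1$ unsorted thresholds independently
misses the interval with probability $1-t$.
Hence
\begin{equation}
  \label{eq:tail}
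  \Prob{V\geq t} \ = \ (1-t)^K .
\end{equation}

Given the thresholds and $\alpha(X)$, the variable $V$ is uniform on
$[0,\ell)$, where $\ell$ is the length of the cell.
The conditional MSE is its variance $\ell^2/12$, which is a quarter of its
mean square $\ell^2/3$.
Averaging and writing $V^2=\int_0^V 2t\,dt$ gives
\begin{equation}
  \label{eq:D}
  D \ = \ \frac14\E{V^2} \ = \ \frac12\int_0^1 t\,\Prob{V\geq t}\,dt .
\end{equation}
By \eqref{eq:tail}, with $u=1-t$,
$$
  D \ = \ \frac12\int_0^1 (u^K-u^{K+1})\,du \ = \ \frac{1}{2(K+1)(K+2)}.
$$
\end{IEEEproof}

Equal cells give MSE $1/(12K^2)$.
The fixed-rate penalty is therefore $6K^2/((K+1)(K+2))$, which is below $6$
and tends to $6$.
The same variable $V$ also determines the rate when the entropy coder knows
the thresholds.

\begin{theorem}[Goyal~\cite{Goyal:11}]
\label{thm:R}
The entropy of the index in bits, computed for given thresholds and then
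averaged over them, is
$$
  R \ = \ \E{H\left(\alpha(X)\mid\{a_k\}_{k=1}^{K-1}\right)}
    \ = \ \frac{1}{\ln2}\sum_{k=2}^K\frac1k .
$$
\end{theorem}
\begin{IEEEproof}
Under the same conditioning, the mean of $-\ln V$ is
$-\frac1\ell\int_0^\ell\ln v\,dv=1-\ln\ell$.
The cell has probability $\ell$, so $-\ln\ell$ is the self-information of
the index in nats.
Averaging and writing $-\ln V=\int_V^1 dt/t$ gives
\begin{equation}
  \label{eq:R}
  1+R\ln2 \ = \ \E{-\ln V} \ = \ \int_0^1\frac{\Prob{V<t}}{t}\,dt .
\end{equation}
By \eqref{eq:tail}, with $u=1-t$, the right side is
$$
  \int_0^1\frac{1-u^K}{1-u}\,du
  \ = \ \int_0^1\sum_{k=1}^{K}u^{k-1}\,du
  \ = \ \sum_{k=1}^K\frac1k .
$$
\end{IEEEproof}

The exchanges of expectation and integral in \eqref{eq:D} and \eqref{eq:R}
are valid because the integrands are nonnegative.

For the entropy-constrained comparison, let $H_K=\sum_{k=1}^K 1/k$, so that
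$H_K-\ln K$ tends to Euler's constant $\gamma$.
Theorem~\ref{thm:R} shows that $\log_2K-R\to(1-\gamma)/\ln2$.
Equal cells at rate $R$ have MSE $\frac1{12}2^{-2R}$, and the penalty
relative to this benchmark is
$$
  q_K \ = \ \frac{D}{\frac1{12}2^{-2R}}
      \ = \ \frac{6e^{2(H_K-1)}}{(K+1)(K+2)} .
$$
Thus $q_K\to6e^{-2(1-\gamma)}\approx2.58$.
The limit is also an upper bound for every $K$, since
$q_{K+1}/q_K=e^x/(1+x)>1$ with $x=2/(K+1)$.

\section{Dithered Quantizers in Parallel}
\label{sec:parallel}
Identities \eqref{eq:D} and \eqref{eq:R} used nothing about the distribution
of the thresholds.
They hold for any random partition of $[0,1)$ into finitely many intervals,
as long as $X$ is uniform and independent of the partition.
For a different design, only \eqref{eq:tail} has to be replaced.

Keep $X$ uniform on $[0,1)$ and apply $K$ quantizers
$Q_0,\ldots,Q_{K-1}$ to it, where $Q_k$ has thresholds
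$(j+u_k)\Delta_k$, $j\in\mathbb{Z}$.
Assume that $u_0=0$ and that $1/\Delta_0$ is a positive integer, so that the
cells of $Q_0$ tile $[0,1)$.
Let the other offsets $u_k$ be uniform on $[0,1)$ and independent of each
other and of $X$.
Together, the $K$ indexes identify a cell of the partition formed by all the
thresholds.
Let $D$ be the average MSE of decoding to its midpoint, and let $R$ be the
average joint entropy of the indexes given the offsets.

The distance from $X$ down to a threshold of $Q_k$ is
$V_k=(X-u_k\Delta_k)\bmod\Delta_k$, and $V=\min_k V_k$.
The variable $V_0$ is a function of $X$ and is uniform on $[0,\Delta_0)$.
Given $X$, the remaining $V_k$ are independent and uniform on
$[0,\Delta_k)$.
Therefore, for $t>0$,
\begin{equation}
  \label{eq:product}
  \Prob{V\geq t} \ = \ \prod_{k=0}^{K-1}\max\{1-t/\Delta_k,\,0\}.
\end{equation}
If every step size equals $\Delta$, then $V/\Delta$ has the distribution
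\eqref{eq:tail}, and so
$$
  D = \frac{\Delta^2}{2(K+1)(K+2)},
  \qquad
  R = \log_2\frac1\Delta+\frac{H_K-1}{\ln2}.
$$
These are the high-resolution formulas of~\cite[Sect.~III]{Goyal:11} in the
case of a uniform source, where they are exact under our assumptions.

\section{Unequal Step Sizes}
\label{sec:unequal}
Keep the assumptions of Section~\ref{sec:parallel} and allow any number of
distinct step sizes.
Put $\delta=\min_k\Delta_k$ and $p(s)=\prod_k(1-s\delta/\Delta_k)$.
Substituting \eqref{eq:product} into \eqref{eq:D} and \eqref{eq:R}, with
$t=\delta s$, gives
\begin{align*}
  D &= \frac{\delta^2}{2}\int_0^1 s\,p(s)\,ds, \\
  R\ln2 &= \ln\frac1\delta-1+\int_0^1\frac{1-p(s)}{s}\,ds .
\end{align*}
Both integrands are again polynomials.

For two channels with $r=\Delta_0/\Delta_1\leq1$, we have
$p(s)=(1-s)(1-rs)$ and hence
\begin{equation}
  \label{eq:two}
  D = \frac{\Delta_0^2}{12}\left(1-\frac r2\right),
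  \qquad
  R = \log_2\frac1{\Delta_0}+\frac{r}{2\ln2}.
\end{equation}
As a check, each cell of $Q_0$ is cut by $Q_1$ with probability $r$, and
then at a uniform position.
By Theorems~\ref{thm:D} and~\ref{thm:R} with $K=2$, such a cut halves the
average MSE in that cell and adds half a nat.

For $0<r<1$, the values \eqref{eq:two} differ from equations (8) and (9) in
the arXiv version of~\cite{Goyal:11}.
At $r=\frac12$, for example, the factor multiplying $\Delta_0^2/12$ is
$\frac34$ here and $\frac56$ there.
The derivation there treats all cell lengths as identically distributed.
However, the cell starting at $0$ has length $\Delta_0$ with probability
$1-r$, while a cell starting at a threshold of $Q_1$ is almost surely
shorter.
The conclusion drawn there is unaffected: by \eqref{eq:two} the penalty is
$(1-r/2)e^r$, which increases on $[0,1]$ and so is at most $e/2$.

\section{Discussion}
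\label{sec:discussion}
Theorems~\ref{thm:D} and~\ref{thm:R} are due to Goyal, and as statements
about uniform spacings they belong to a much older subject~\cite{Darling:53}.
The usual derivations begin with the distribution of a cell length.
The main proof in~\cite{Goyal:11} takes it from the theory of order
statistics~\cite{DavidN:03}, and the appendix there proposes an integration
over the simplex of sorted thresholds.
Bieniek and Szynal~\cite{BieniekS:08} obtain means and variances of several
entropies of the partition by means of special functions.
One can also differentiate the gamma-function formula for the moments of a
spacing, which is recalled in~\cite[Sect.~2]{Huillet:04}.

There are folklore shortcuts as well.
Closing the interval into a circle shows by symmetry that the cell
containing $X$ is distributed as the second smallest of $K$ uniform
variables (for $K\geq2$).
The logarithmic moment of that order statistic then remains to be found.
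Counting the orderings in which three extra points are adjacent gives
Theorem~\ref{thm:D}, but the entropy then needs a separate argument, such as
an induction on the thresholds of the kind familiar from quicksort.
The proof in Section~\ref{sec:basic} needs no symmetry between cells, no
length weighting, and no induction.
One application of independence, \eqref{eq:tail}, serves both theorems, and
the logarithm is gone before any integral involving $K$ is evaluated.

The ingredients are classical.
The variable $V$ is the backward recurrence time, or age, of renewal theory,
where it is well known to be a uniform fraction of the interval covering the
observation point~\cite{Feller:71}.
Its distribution \eqref{eq:tail} is that of the minimum of $K$ uniform
variables, and the integral for $H_K$ is Euler's.
The uniformity of $V_k$ is the basic property of subtractive
dither~\cite{Schuchman:64}.
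Reading an entropy from a mean log-distance is also the principle behind
nearest-neighbor entropy estimation~\cite{KozachenkoL:87}.

The closest calculation in the quantization literature appears to be that of
Powell and Whitehouse~\cite[Example~2.1 and Sect.~3]{PowellW:16}.
To study the worst-case error of consistent reconstruction under uniform
noise, they express a one-sided error as a minimum of independent variables
and find its second moment.
In one dimension this is the value of $\E{V^2}$ used above, up to scale.
The contribution of the present note is to observe that this one-sided error
also gives the midpoint MSE and the output entropy exactly, through
\eqref{eq:D} and \eqref{eq:R}, and that this suffices to prove both theorems.

\end{document}
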